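# Optimal Algorithms for Proportional Link Linkage Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proportional link linkage (U-PLL) clustering measures the dissimilarity of two clusters by the $U$-quantile of their interobject dissimilarities. Day and Edelsbrunner gave an $O(n^2\log n)$ algorithm for $n$ objects and asked for an optimal one. We show that the time complexity of comparison-based U-PLL clustering is $\Theta(n^2+Un^2\log(1+(1-U)n))$, uniformly for $0<U\le 1$. The upper bound is deterministic, and the lower bound also holds for bounded-error randomized comparison algorithms and for algebraic computation trees. For fixed $U<1$, we show that $(1+o(1))(U/2)n^2\log_2 n$ comparisons are necessary and sufficient for deterministic algorithms. On a word RAM with multiplication, when each dissimilarity is an integer that fits in a word, we obtain deterministic $O(n^2)$ time for every $U$. All our algorithms use $O(n^2)$ space.

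**Keywords:** Algorithm complexity; Algorithm design; Lower bound; Minimedian clustering method; Monotone invariance; SAHN clustering method.

## 1. Introduction

In the four decades since quadratic-time algorithms were found for the familiar agglomerative clustering methods, the complexity of the methods based on quantiles has remained unsettled. The input to all these methods is a symmetric matrix $D=[d_{xy}]$ of positive dissimilarities between $n$ distinct objects. We call its $N=n(n-1)/2$ elements above the diagonal *entries*. A sequential, agglomerative, hierarchical, nonoverlapping (SAHN) method starts from singleton clusters and repeatedly agglomerates a closest pair of clusters, whose dissimilarity is the *level* of that agglomeration. The resulting partitions and levels form a *hierarchical clustering scheme* (HCS). When ties permit several such schemes, an algorithm may return any one of them.

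Sneath (1966) introduced the *proportional link linkage* (U-PLL) methods, with parameter $0<U\le1$. Let $D(A,B)$ be the collection of entries that join clusters $A$ and $B$. Their dissimilarity is

$$\delta(A,B)=\text{the }\lceil U|A||B|\rceil\text{-th smallest member of }D(A,B).$$

The family contains complete linkage ($U=1$), the minimedian method ($U=1/2$), and single linkage (for sufficiently small $U$). Its members depend only on the order of the entries, and so are suited to ordinal data.

Single linkage can be computed in $O(n^2)$ time (Sibson 1973), as can every SAHN method whose intercluster dissimilarities can be updated in constant time (Eppstein 2000; see also Murtagh 1983 and Müllner 2011). The quantile of a union is not determined by the quantiles of its parts, so these results do not cover U-PLL. Gagolewski, Cena, James, and Beliakov (2023) discuss quantile linkages among the methods that lie outside the Lance-Williams update formula.

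Day and Edelsbrunner (1985) proved that U-PLL levels never decrease, and gave a *sorted matrix algorithm* that sorts the entries in $O(n^2\log n)$ time and then builds the HCS in $O(n^2)$ time. They asked for faster algorithms, for nontrivial lower bounds, and ultimately for bounds that meet. We know of no later progress except what follows from faster sorting. For integer entries, this gives $O(n^2\log\log n)$ deterministic time (Han 2004) or $O(n^2\sqrt{\log\log n})$ expected time (Han and Thorup 2002). It gives quadratic time only for word lengths at which sorting is known to take linear time (Andersson, Hagerup, Nilsson, and Raman 1998; see arXiv:2612.47126 for recent progress).

We answer their question. Throughout, logarithms are binary, and

$$V=1-U,\qquad \Lambda=U\log(1+Vn).$$

Table 1 summarizes the results. Unless $U$ is said to be fixed, implied constants are absolute and $U$ may vary with $n$.

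**TABLE 1. Complexity of U-PLL Clustering**

| Resource and model | Lower bound | Upper bound |
|---|---|---|
| Time, comparison algorithms | $\Omega(n^2(1+\Lambda))$, Theorem 2 | $O(n^2(1+\Lambda))$, Theorem 5 |
| Deterministic comparisons, fixed $U<1$ | $UN\log n-O(n^2)$, Theorem 1 | $UN\log n+O(n^2\log\log n)$, Theorem 4 |
| Time, word RAM with multiplication, one-word entries | $\Omega(n^2)$, to read the input | $O(n^2)$, Theorem 3 |

Three conventions apply. First, $\lceil Um\rceil$ is available in constant time for integers $m\le n^2$. Second, a *comparison algorithm* learns about $D$ only by comparing two entries, and reports each level by naming an entry with that value; index arithmetic takes unit time. Third, equal entries may be ordered by their positions, which amounts to a small perturbation of $D$. Order statistics commute with nondecreasing maps, so an HCS of the perturbed matrix is also an HCS of $D$ when its levels are read from the original entries.

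## 2. Lower Bounds for U-PLL Clustering

An HCS has only $n-1$ levels, so counting possible outputs yields no more than an $\Omega(n\log n)$ bound. We instead construct many matrices that share one HCS, and show that an algorithm must tell them apart in order to be sure of it.

Let the objects be $1,\dots,n$, with $n\ge3$, and put $A_j=\{1,\dots,j\}$. Let $H$ be the HCS in which, for $j=1,\dots,n-1$, cluster $A_j$ absorbs object $j+1$ at level $j+1$. *Column $k$* consists of $d_{1k},\dots,d_{k-1,k}$. Define $t_l=\lfloor l/U\rfloor+1$ for $l\ge1$. Then $2\le t_1<t_2<\cdots$, and for every positive integer $j$,

$$t_l\le j\iff l\le\lceil Uj\rceil-1. \tag{1}$$

**Lemma 1** *If $H$ is a U-PLL HCS of $D$, then for $1\le l<k\le n$ the $l$-th smallest entry of column $k$ is at least $\min\{t_l,k\}$.*

**Proof** Put $j=\min\{t_l,k\}-1$. By (1), $\lceil Uj\rceil\le l$. While $A_j$ is a cluster, no two clusters are closer than $j+1$. Hence $d_{ik}\ge j+1$ for $j<i<k$, and fewer than $\lceil Uj\rceil$ of $d_{1k},\dots,d_{jk}$ are below $j+1$. ●

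We now define a family $\mathcal F$ of matrices that nearly attain these bounds. Let $\varepsilon=1/(2n)$ and $r_k=\lceil U(k-1)\rceil-1$, so that $t_l<k$ exactly when $l\le r_k$. For each column $k$ and for $l=1,\dots,r_k$ in turn, *step $(l,k)$* chooses a row $i\le t_l$ not yet used in that column and sets $d_{ik}=t_l+\varepsilon$. These entries are *critical*. All other entries of column $k$ equal $k$. Figure 1 gives an example.

The *base* of an entry is its integer part. Different choices give different matrices of bases, but the bases in column $k$ always sum to

$$B_k=\sum_{l=1}^{k-1}\min\{t_l,k\}.$$

$$
\begin{array}{c|ccccc|}
 &2&3&4&5&6\\ \hline
1&2&3&4&3+\varepsilon&5+\varepsilon\\
2& &3&3+\varepsilon&5&6\\
3& & &4&5&3+\varepsilon\\
4& & & &5&6\\
5& & & & &6\\ \hline
\end{array}
$$

Figure 1. A member of $\mathcal F$ for $n=6$ and $U=1/2$, where $t_1=3$ and $t_2=5$.

**Lemma 2** *Every $D\in\mathcal F$ has $H$ as its only U-PLL HCS. Moreover, $\log|\mathcal F|\ge N\Lambda-O(n^2)$.*

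**Proof** Suppose the current clusters are $A_j$ and singletons. By (1), each column $k>j$ has exactly $\lceil Uj\rceil-1$ entries below $j+1$, and all of them are in rows at most $j$. The remaining entries equal $j+1$ if $k=j+1$, and exceed $j+1$ otherwise. Thus $A_j$ and $\{j+1\}$ are the unique closest pair, with dissimilarity $j+1$. The first assertion follows by induction.

Whatever the earlier choices, the number of rows available at step $(l,k)$ is

$$w_l=t_l-(l-1)=\lfloor lV/U\rfloor+2. \tag{2}$$

Since $l\le Un$, we have $w_l\ge1+lV/U\ge (1+Vn)\,l/(Un)$. Since $(Un)^r/r!\le\exp(Un)\le3^n$, column $k$ can be filled in at least $(1+Vn)^{r_k}3^{-n}$ ways. Finally, $\sum_k r_k\ge UN-n$. ●

**Theorem 1** *Every deterministic comparison algorithm for U-PLL makes at least $N\Lambda-O(n^2)$ comparisons in the worst case. For fixed $U<1$, this is $UN\log n-O(n^2)$.*

**Proof** After ties are broken by position, each comparison has two outcomes, of the forms $d_u\le d_v$ and $d_u>d_v$. Either relation, if it holds in two matrices, holds in their entrywise minimum.

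Suppose $D,D'\in\mathcal F$ reach the same leaf of the decision tree. Their minimum $D''$ reaches it too. The entries named as levels have the values $2,\dots,n$ in both $D$ and $D'$, and hence in $D''$. So $H$ is an HCS of $D''$.

By Lemma 1, the bases in column $k$ of $D''$ sum to at least $B_k$. They are entrywise at most the bases of $D$ and of $D'$, whose sums equal $B_k$. Thus all three matrices have the same bases, and $D=D'$. The binary decision tree therefore has at least $|\mathcal F|$ leaves, and Lemma 2 applies. ●

Neither randomization nor arithmetic lowers the order of this bound. An *algebraic computation tree* may apply $+,-,\times,\div$ and square roots to inputs and constants, and may branch on signs. Ben-Or (1983) proved that such a tree deciding membership in a subset of $\mathbb R^N$ with $\gamma$ connected components has height $\Omega(\log\gamma)-O(N)$. Our use of his theorem is modeled on his treatment of set equality.

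**Theorem 2** *U-PLL clustering requires $\Omega(n^2(1+\Lambda))$ operations in the worst case*

*(a) in a deterministic algebraic computation tree;*

*(b) in expectation, for a randomized comparison algorithm that errs with probability at most $1/3$ on each input.*

**Proof** We first show that $\Omega(n^2)$ operations are needed. Take $d_{12}=2$ and all other entries equal to $3$. Changing a random one of the other entries to $1$ changes the first agglomeration. An algorithm that makes $\tau$ operations in expectation on the original matrix inspects that entry with probability at most $2\tau/(N-1)$. If it does not, it errs on one of the two matrices. Hence $\tau\ge(N-1)/6$. It now suffices to prove bounds of the form $\Omega(n^2\Lambda)-O(n^2)$. We may assume $Un\ge8$, since otherwise $\Lambda=O(1)$.

(a) With $O(n^2)$ extra operations, a tree for U-PLL decides membership in the following set $W$. A matrix is in $W$ if its entries are at least $1$, the tree returns $H$ on it, and each column $k$ sums to at most $B_k+1/2$.

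By Lemma 1, the sorted entries of column $k$ of a matrix in $W$ exceed the integers $\min\{t_l,k\}$ by nonnegative amounts that total at most $1/2$. All fractional parts are therefore at most $1/2$, so the matrix of bases is constant on each component of $W$. Since $r_k\varepsilon\le1/2$, Lemma 2 gives $\mathcal F\subseteq W$. Thus $W$ has at least $|\mathcal F|$ components, and Ben-Or's theorem applies.

(b) Draw $D$ uniformly from $\mathcal F$, performing the steps $(l,k)$ in order of increasing $l$ and then increasing $k$. Call a step, and the entry it creates, *late* if $l\ge Un/4$. Each of the $\lfloor n/2\rfloor$ columns with $k-1\ge n/2$ has at least $Un/4-1\ge Un/8$ late steps. So the number $M$ of late steps is at least $Un^2/32$. By (2), each has at least $w=\lfloor Vn/4\rfloor+2$ choices. As $w^3\ge4w\ge1+Vn$,

$$M\log w\ge n^2\Lambda/96. \tag{3}$$

Let $\tau$ bound the expected number of comparisons on every input, and put $T=\lceil20\tau\rceil$ and $f=\lceil M/20\rceil$. Break ties by position and fix the algorithm's random bits. The *record* of a run lists, for each comparison, its outcome and whether the two bases are equal. A record determines which positions were compared. Runs with at most $T$ comparisons have at most $4^T$ records. A record *links* two positions if a path of equal-base comparisons joins them.

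Fix a record $R$. Call step $(l,k)$ *forced* if $R$ links a position of column $k$ to a position of base $t_l$ in an earlier column. The latter positions are the noncritical ones in column $t_l$ and those chosen at steps $(l,k')$ with $k'<k$. All are determined before step $(l,k)$, and so is whether that step is forced. If $D$ is to produce $R$, a forced step must choose the linked position. For a late step this has conditional probability at most $1/w$. Hence the probability that $D$ produces $R$ and has at least $f$ forced late steps is at most $w^{-f}$.

Suppose that $4^Tw^{-f}\le1/20$. We sum over records, average over the random bits, and apply Markov's inequality to the number of comparisons. With probability at least $9/10$, the run then has fewer than $M/20$ forced late steps.

Call an entry *touched* if it is compared with another entry of equal base. In a class of two or more linked positions, the critical entries lie in distinct columns, and each is forced unless its column is the leftmost one of the class. Any noncritical member lies to the left of all critical members. Thus at least half of the critical entries of the class are forced. With probability at least $9/10$, therefore, fewer than $M/10$ late entries are touched.

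Form $D'$ by lowering a uniformly random late entry from $t_l+\varepsilon$ to $t_l-\varepsilon$. If that entry is untouched, no comparison changes. So the two runs coincide with probability at least $0.81$. A correct output for $D$ names only noncritical entries as levels, and therefore describes $H$ for $D'$ as well. By Lemma 1 it is wrong for $D'$. Thus the runs coincide with probability at most $2/3$, a contradiction.

We conclude that $2T>f\log w-\log20$, and (3) finishes the proof. ●

These bounds persist if only the partitions are required, because the levels can be recovered in $O(n^2)$ time by linear-time selection (Blum, Floyd, Pratt, Rivest, and Tarjan 1973).

## 3. Algorithms for U-PLL Clustering

We break ties by position, so that the entries are distinct and the HCS is unique. We also assume that $n$ exceeds a suitable absolute constant.

The sorted matrix algorithm of Day and Edelsbrunner (1985) *scans* the entries in increasing order. For each pair of current clusters it keeps the number $c(A,B)$ of scanned entries in $D(A,B)$. When $c(A,B)$ reaches $\lceil U|A||B|\rceil$, it agglomerates $A$ and $B$ at the level of the current entry. It then updates cluster names and adds the counters of $A$ and $B$ in $O(n)$ time. All other counters satisfy $c(A,C)<U|A||C|$, and addition preserves these inequalities. Thus the scan always finds the closest pair.

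Call an entry *essential* if it joins distinct clusters when the scan reaches it. Other entries have no effect. The sets $D(A,B)$ belonging to the $n-1$ agglomerations partition the entries, and each contains exactly $\lceil U|A||B|\rceil$ essential ones. Hence

$$\text{at most } UN+n \text{ entries are essential.} \tag{4}$$

The order of the entries matters only near an agglomeration, as the next lemma shows.

**Lemma 3** *Suppose the scan has reached $\theta$. Let $Y$ be a set of entries in $(\theta,\beta]$ that includes all essential entries in this interval. If the interval contains no level, the scan can be advanced to $\beta$ in $O(|Y|)$ time without comparisons. Otherwise it can be advanced with one sort of $Y$, $O(|Y|)$ further time, and $O(n)$ time per agglomeration.*

**Proof** Tentatively increment the counters for all members of $Y$ that join distinct current clusters. If the interval contains no level, these are exactly its essential entries, so the counters are correct and none reaches its limit. Otherwise, the counter of the first pair to agglomerate reaches its limit. In that case undo the increments, sort $Y$, and scan it. ●

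A *word RAM* has words of $b\ge\log n$ bits, with unit-cost arithmetic (including multiplication), shifts, and Boolean operations. Han and Thorup (2002, Theorem 7) proved that it can split $m\le 2^b$ distinct one-word integers, deterministically and in $O(m)$ time and space, into sets $X_1<X_2<\cdots$ of size at most $\sqrt m$. Here $X<X'$ means that every member of $X$ is smaller than every member of $X'$.

**Theorem 3** *If every entry is a one-word integer, a word RAM computes the U-PLL HCS deterministically in $O(n^2)$ time and space, for every $U$ and every word length $b\ge\log n$.*

**Proof** Encode each entry as the integer $(d_{xy},x,y)$ of $O(b)$ bits. Words of this length can be simulated with constant slowdown. Split the entries, and then split each resulting set again. In $O(N)$ time we obtain ordered sets of at most $N^{1/4}\le\sqrt n$ entries each. Apply Lemma 3 to these sets in order. At most $n-1$ of them contain a level, so sorting takes $O(n^{3/2}\log n)$ time in all. The remaining work is $O(n^2)$. ●

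For comparison algorithms we use a *bucket list* with parameter $g$, a device of Fredman described by Dumitrescu (2019). It is a sequence $X_1<X_2<\cdots$ of internally unsorted buckets, each of which records its least member. An insertion finds its bucket by binary search. A bucket that reaches size $2g$ is split at its median, at amortized cost $O(1)$ per insertion, apart from updating the search structure. We delete only by removing the whole lowest bucket. Consequently, if there is more than one bucket, each has at least $g$ members.

The algorithm in Table 2 spends about $\log n$ comparisons on each essential entry and few on the others. Discarding entries within clusters before sorting is an idea also used in the Filter-Kruskal spanning tree algorithm (Osipov, Sanders, and Singler 2009).

**TABLE 2. Stratified Algorithm for U-PLL**

```
begin
1.  Split the entries into ordered strata of size at most n²/λ⁴
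    for each stratum X, in increasing order, do
      begin
2.      Discard the entries of X that lie within a cluster;
          group the others by the pair of clusters they join
3.      Cut each group into chunks of λ entries and at most
          one shorter chunk; sort each chunk
4.      Insert the head of each chunk into an empty bucket list Q
        while Q is not empty do
          begin
5.          Remove the lowest bucket of Q; β ← its largest entry
6.          From each chunk whose head was in that bucket remove
              all entries ≤ β, and let Y be the set removed
7.          Advance the scan to β by applying Lemma 3 to Y
8.          For each such chunk that is nonempty and still joins
              distinct clusters, insert its new head into Q
          end
      end
end
```

Note: $\lambda=\lceil\log n\rceil$, and $Q$ has parameter $g=\lceil n/\lambda^2\rceil$. The *head* of a chunk is its least remaining entry.

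**Theorem 4** *For every $U$, the stratified algorithm computes the U-PLL HCS with at most $UN\log n+O(n^2\log\log n)$ comparisons. It uses $O(Un^2\log n+n^2\log\log n)$ time and $O(n^2)$ space.*

**Proof** At each test of the **while** condition, every unscanned essential entry of $X$ lies in a chunk whose head is in $Q$, and all entries of such chunks exceed the scan position. Heads outside the lowest bucket exceed $\beta$, so $Y$ satisfies the hypothesis of Lemma 3. All entries of a chunk join the same two clusters, so line 8 abandons only inessential entries. The invariant is therefore preserved, and the algorithm is correct.

Line 1 takes $O(N\log\lambda)$ time by repeated median selection. Line 2 takes $O(|X|)$ time with a reusable array of list headers. Line 3 takes $O(N\log\lambda)$ time overall. The sets $Y$ are disjoint and have size at most $2g\lambda=O(n/\lambda)$. At most $n-1$ of them are sorted, each in $O(n)$ time. So lines 5–7 take $O(n^2)$ time overall.

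The list $Q$ has at most $1+|X|/g\le g+1$ buckets. We keep them in an array, which can be shifted after a split or a removal at amortized cost $O(1)$ per insertion. An insertion then takes $O(\log n)$ time and at most $\log n+O(1)$ comparisons, amortized.

It remains to count insertions. No entry is inserted twice, and (4) bounds the essential ones. Once an inessential head has been scanned, its chunk lies within a cluster and is abandoned. A chunk thus contributes at most one inessential insertion, and does so only if its two clusters are united during its stratum.

There are at most $N/\lambda$ full chunks. To count the short ones, suppose stratum $X$ contains $\mu$ levels. Its agglomerations unite at most $\mu(\mu+1)/2\le\mu^2$ pairs of the clusters present at its start. Each pair has at most one short chunk, so the short chunks contribute at most

$$\min\{\mu^2,|X|\}\le\mu\sqrt{|X|}\le\mu n/\lambda^2$$

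inessential insertions. The numbers $\mu$ sum to $n-1$. Altogether there are at most $UN+O(n^2/\lambda)$ insertions, and the bounds follow. ●

Sorting all the entries requires $2N\log n-O(n^2)$ comparisons. For fixed $U$, the stratified algorithm thus saves an asymptotic factor of at least $2/U$ over the sorted matrix algorithm, which is a factor of four for the minimedian method. By Theorem 1, this leading term is optimal for every fixed $U<1$.

To match Theorem 2 when $U$ is near $0$ or $1$, we use two more known structures. A *Fibonacci heap* (Fredman and Tarjan 1987) supports insertion, melding, and inspection of its extreme element in $O(1)$ amortized time. On $O(n^2)$ elements it supports extraction in $O(\log n)$ amortized time. The *quadtree* of Eppstein (2000) maintains the minimum of an $n\times n$ table in $O(n^2)$ space. Changing one cell takes $O(\log n)$ time, and changing a whole row and column takes $O(n)$ time. Our use of meldable heaps follows the spanning tree algorithms of Cheriton and Tarjan (1976).

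**Theorem 5** *For every $U$, a deterministic comparison algorithm computes the U-PLL HCS in $O(n^2(1+\Lambda))$ time and $O(n^2)$ space.*

**Proof** Suppose first that $V\ge n^{-1/2}$, so that $\Lambda\ge(U/2)\log n$. For each pair of current clusters, keep the unscanned entries of $D(A,B)$ in a min-heap, and keep the heap minima in a quadtree. The overall minimum is the next essential entry, which we extract and count in $O(\log n)$ amortized time. When $A$ and $B$ agglomerate, we discard their joint heap, meld the heaps of $(A,C)$ and $(B,C)$ for every other cluster $C$, and update the quadtree. This takes $O(n)$ time. By (4), the total is $O(n^2+Un^2\log n)$, as required.

Now suppose that $V<n^{-1/2}$. In this case we do not scan. We keep the values $\delta(A,B)$ themselves in the quadtree and repeatedly agglomerate the closest pair, at a total quadtree cost of $O(n^2)$.

If $S=D(A,B)$ has $m$ entries, then $\delta(A,B)$ is its $(\lfloor Vm\rfloor+1)$-th largest. Let $K(m)$ be the least of $1,2,4,\dots$ that exceeds $Vm$. Then $K(m)\ge\lfloor Vm\rfloor+1$, and either $K(m)=1$ or $K(m)\le2Vm$. Put $s=\lfloor Vn\rfloor+2$.

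A *shortlist of capacity $K$* is a bucket list with $g=\lceil K/s\rceil$, whose lowest bucket is removed whenever the other buckets hold at least $K$ entries. It retains the $K$ largest entries ever inserted, and it has $O(s)$ buckets. We keep the buckets in a balanced search tree whose nodes record the numbers of entries below them. An insertion takes $O(\log s)$ amortized time. For $\kappa\le K$, the $\kappa$-th largest entry is found in $O(\log s+K/s)$ time, by locating its bucket and selecting within it.

Each current set $S$ has a linked list and a max-heap of all its entries, and a shortlist of capacity $K(|S|)$. The shortlist contains only members of $S$, and includes the $K(|S|)$ largest. These structures occupy $O(N)$ space in all and are initialized in $O(N)$ time.

An agglomeration of $A$ and $B$ unites $D(A,C)$ with $D(B,C)$ for each other cluster $C$. Consider one such union $S=S_1\cup S_2$, with $a=|S_1|\le|S_2|$, $m=|S|$, and $K=K(m)$. We meld the heaps, concatenate the lists, and obtain the shortlist of $S$ by the first applicable rule below.

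1. If $K>K(|S_2|)$, build a new shortlist from the $K$ largest entries of $S$.
2. If $K=1$, insert the maximum of $S_1$ into the shortlist of $S_2$.
3. If $m\ge n^{1/4}a$, insert all of $S_1$ into the shortlist of $S_2$.
4. Otherwise, insert the $K$ largest entries of $S_1$ into the shortlist of $S_2$.

Rule 1 is applied after the melding and concatenation, and the other rules before. Rules 1 and 4 obtain their entries by $K$ heap extractions followed by reinsertion, and so cost $O(K\log n)$. In rule 4 there are enough entries, because

$$K\le2Vm<2n^{-1/4}a\le a. \tag{5}$$

Every rule preserves the stated property of the shortlist. One query to the shortlist then gives the new value of $\delta$.

There are fewer than $N$ unions, since each reduces the number of sets. We bound the cost of each rule separately.

For a fixed $K\ge2$, the sets formed under rule 1 with that capacity are disjoint, since any later union involving such a set has a larger part of capacity at least $K$. A set of size $m$ costs $O(Vm\log n)$, and there are $O(\log n)$ capacities. So rule 1 costs $O(VN\log^2n)=O(N)$ overall.

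Rule 2 costs $O(\log s)$ per union, and hence $O(N\log s)$ overall.

Under rule 3, the set containing an inserted entry grows by a factor of at least $n^{1/4}$. Sets have fewer than $n^2$ members, so this happens at most eight times to any entry. Rule 3 therefore costs $O(N\log s)$ overall.

By (5), the cost of rule 4 is covered by charging $O(n^{-1/4}\log n)$ to each entry of $S_1$. An entry lies in the smaller part of a union at most $2\log n$ times. So rule 4 costs $O(Nn^{-1/4}\log^2n)=O(N)$ overall.

Finally, each entry takes part in at most one union per agglomeration, so $\sum m\le nN$, where the sum is over all unions. As $s>Vn$, the queries cost

$$O\Big(\sum\big(\log s+(1+2Vm)/s\big)\Big)=O(N\log s).$$

Since $U\ge1/2$, we have $\log s\le1+2\Lambda$, which completes the proof. ●

## 4. Conclusion

We determined the time complexity of comparison-based U-PLL clustering to be $\Theta(n^2+Un^2\log(1+(1-U)n))$. Quadratic time is therefore attainable in this model exactly when $\min\{U\log n,(1-U)n\}=O(1)$. The two ends of the family behave differently: the range of quadratic complexity has width of order $1/\log n$ near single linkage, but only $1/n$ near complete linkage. For fixed $U<1$, the sorted matrix algorithm has the optimal order of growth among comparison algorithms, although it makes asymptotically $2/U$ times as many comparisons as necessary. For one-word integer dissimilarities on a word RAM, we removed its logarithmic factor for every $U$.

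Some finer questions remain. For fixed $U<1$, our bounds on the number of comparisons differ by $O(n^2\log\log n)$, and we do not know whether this gap can be reduced to $O(n^2)$. When $1-U$ decreases polynomially in $n$, we have determined the order of the comparison complexity but not its leading constant. Our analysis is asymptotic, and experiments would be needed to find the problem sizes at which these algorithms become preferable in practice.

## References

ANDERSSON, A., HAGERUP, T., NILSSON, S., and RAMAN, R. (1998), "Sorting in Linear Time?" *Journal of Computer and System Sciences, 57,* 74-93.

arXiv:2612.47126, "Lowering the Word Size for Expected Linear Time Integer Sorting," preprint.

BEN-OR, M. (1983), "Lower Bounds for Algebraic Computation Trees," *Proceedings of the 15th ACM Symposium on Theory of Computing,* 80-86.

BLUM, M., FLOYD, R.W., PRATT, V., RIVEST, R.L., and TARJAN, R.E. (1973), "Time Bounds for Selection," *Journal of Computer and System Sciences, 7,* 448-461.

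CHERITON, D., and TARJAN, R.E. (1976), "Finding Minimum Spanning Trees," *SIAM Journal on Computing, 5,* 724-742.

DAY, W.H.E., and EDELSBRUNNER, H. (1985), "Investigation of Proportional Link Linkage Clustering Methods," *Journal of Classification, 2,* 239-254.

DUMITRESCU, A. (2019), "A Selectable Sloppy Heap," *Algorithms, 12,* 58; arXiv:1607.07673.

EPPSTEIN, D. (2000), "Fast Hierarchical Clustering and Other Applications of Dynamic Closest Pairs," *ACM Journal of Experimental Algorithmics, 5;* arXiv:cs/9912014.

FREDMAN, M.L., and TARJAN, R.E. (1987), "Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms," *Journal of the ACM, 34,* 596-615.

GAGOLEWSKI, M., CENA, A., JAMES, S., and BELIAKOV, G. (2023), "Hierarchical Clustering with OWA-based Linkages, the Lance-Williams Formula, and Dendrogram Inversions," arXiv:2303.05683.

HAN, Y. (2004), "Deterministic Sorting in $O(n\log\log n)$ Time and Linear Space," *Journal of Algorithms, 50,* 96-105.

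HAN, Y., and THORUP, M. (2002), "Integer Sorting in $O(n\sqrt{\log\log n})$ Expected Time and Linear Space," *Proceedings of the 43rd IEEE Symposium on Foundations of Computer Science,* 135-144.

MÜLLNER, D. (2011), "Modern Hierarchical, Agglomerative Clustering Algorithms," arXiv:1109.2378.

MURTAGH, F. (1983), "A Survey of Recent Advances in Hierarchical Clustering Algorithms," *Computer Journal, 26,* 354-359.

OSIPOV, V., SANDERS, P., and SINGLER, J. (2009), "The Filter-Kruskal Minimum Spanning Tree Algorithm," *Proceedings of the 11th Workshop on Algorithm Engineering and Experiments,* 52-61.

SIBSON, R. (1973), "SLINK: An Optimally Efficient Algorithm for the Single-Link Cluster Method," *Computer Journal, 16,* 30-34.

SNEATH, P.H.A. (1966), "A Comparison of Different Clustering Methods as Applied to Randomly-spaced Points," *Classification Society Bulletin, 1,* 2-18.
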